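\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\AF}{\mathit{AF}}

\begin{document}

\title{\LARGE Stability margin and disturbance sensitivity of double-integrator formations: short proofs and a corrected bound for directed trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the results of Hao and Barooah on the stability margin and the $H_\infty$ norm of a vehicular formation. The vehicles are identical double integrators with linear feedback of relative position and velocity. The information graph is a connected undirected graph or a directed tree rooted at the reference vehicle. The stability margin follows from one shift of the Laplace variable, and the $H_\infty$ norm on undirected graphs from one rescaling of the frequency. On trees, the $H_\infty$ norm is placed between the norm of a column and a Frobenius norm. This determines it for every tree, up to a factor that depends only on the control gains. It recovers the original lower bound for all trees and the original upper bound for trees whose branches are paths, including the predecessor-following platoon. We show that the original upper bound is false for general trees. We also give a direct proof of stability on trees for continuous nonlinear controllers with finite positive sector bounds.
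\end{abstract}

\section{Introduction}
Vehicles in a formation, such as a platoon on a highway, often have to keep their spacing from local measurements alone. The quality of such control tends to fall as vehicles are added, and the rate at which it falls depends on who measures whom. In a \emph{predecessor-following} platoon each vehicle reacts to the one ahead. In a \emph{symmetric bidirectional} platoon it reacts in the same way to the one ahead and the one behind. The growth of disturbances along a platoon was analyzed in~\cite{SH,SPH}, and the limitations of undirected information flow in~\cite{YDR}.

Hao and Barooah~\cite{HB} compared directed trees with undirected graphs quantitatively. Their main result concerns linear control and has three parts: a formula for the stability margin, bounds on the $H_\infty$ norm for directed trees, and a formula for that norm for undirected graphs. For a platoon of $N$ vehicles, predecessor following gives a margin independent of $N$ and a norm exponential in $N$. The symmetric bidirectional architecture gives a margin of order $N^{-2}$ and a norm of order $N^3$.

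In this paper we reprove all three parts. The proofs in~\cite{HB} are elementary, but they work out each mode or each matrix entry and compare the results afterwards. We identify the worst case first, which removes most of the computation.
\begin{itemize}
\item \emph{Stability margin (Theorem~\ref{thm:margin}).} After a shift of the Laplace variable, the margin is given by two inequalities, each monotone in the Laplacian eigenvalue. There is no need to compute the roots of all modes, sort them into real and complex ones, and compare the two groups.
\item \emph{Directed trees (Theorem~\ref{thm:tree}).} Each row of the transfer matrix is bounded by a geometric sequence, so a single sum of squares gives the upper bound. This replaces separate estimates of row sums and column sums, and it is sharp up to a factor depending only on the gains.
\item \emph{Undirected graphs (Theorem~\ref{thm:undir}).} After a rescaling of the frequency, the first mode dominates all the others pointwise. It remains to minimize one parabola. The piecewise formula for the peak of each mode, the ordering of these peaks, and the eigenfunction expansion are not needed.
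\end{itemize}
We also reprove the nonlinear stability theorem of~\cite{HB} for trees with one Lyapunov function, without input-to-state stability or cascade theorems (Theorem~\ref{thm:nl}). No result of~\cite{HB} is used.

One part of the main result cannot be proved as stated: the upper bound for trees is false in general (Remark~\ref{rem:false}). Theorem~\ref{thm:tree} replaces it by a bound that holds for all trees and implies the original one whenever the original column-sum estimate is valid. Smaller corrections are noted where they arise. They all refer to the arXiv text~\cite{HB}.

Among related works, the journal article~\cite{HB2} studies the two platoon architectures. Pirani \emph{et al.}~\cite{PHS} repeat the mode-by-mode $H_\infty$ computation for unit gains. Zheng \emph{et al.}~\cite{ZLLR} use the same decomposition to obtain a lower bound for third-order vehicles. Directed trees of first-order agents, whose peak gain occurs at zero frequency, are treated in~\cite{PSJ}. We know of no shorter proofs than those below, but their ingredients are standard. The factorization into modes is that of~\cite{FM}. The shift is the textbook use of the Routh--Hurwitz test for relative stability, and the role of the two extreme eigenvalues in second-order consensus appears in~\cite{ZTK}. Measuring frequency in units of a natural frequency is customary in vibration theory. The form of the entries of the transfer matrix comes from~\cite{SPH,HB}.

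Section~\ref{sec:problem} fixes the notation. Section~\ref{sec:stab} treats stability, Section~\ref{sec:sens} treats disturbances, and Section~\ref{sec:conc} concludes.

\section{Graph theory and problem statement}\label{sec:problem}
\subsection{Graph theory}
The information graph has nodes $0,1,\dots,N$, where $0$ is the reference vehicle. Vehicle $i$ measures the vehicles in a set $\mathcal N_i$. The grounded Laplacian is the $N\times N$ matrix $L$ defined by
\[
(Lv)_i=\sum_{l\in\mathcal N_i}(v_i-v_l),\qquad v_0:=0 .
\]
Two classes of graphs are considered throughout.

In a \emph{directed tree}, each $i\ge1$ measures only its parent $\pi(i)$, and the chain of parents ends at $0$. Number the nodes so that $\pi(i)<i$. Then $L$ is triangular with unit diagonal. A \emph{branch} consists of a child of $0$, called its \emph{head}, and all descendants of that child. Let $m_i$ be the distance from $i$ to the head of its branch. Thus $i$ lies in generation $m_i+1$, and the number of generations is $k=1+\max_i m_i$.

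In a \emph{connected undirected graph}, $L$ is symmetric and $v^TLv=\sum_{\{i,l\}}(v_i-v_l)^2$, the sum being over the edges. Each $v_i$ is a sum of at most $N$ edge differences along a path from $0$, so $v_i^2\le Nv^TLv$ by the Cauchy--Schwarz inequality. Summing over $i$ gives $\|v\|^2\le N^2v^TLv$. For the all-ones vector, $v^TLv$ is the degree $d_0$ of node $0$. Hence the smallest eigenvalue of $L$ satisfies the known bounds (cf.~\cite{YDR,PSJ})
\begin{equation}\label{eq:lam}
1/N^2\le\lambda_1\le d_0/N .
\end{equation}
In both classes, therefore, $L$ has real eigenvalues $0<\lambda_1\le\dots\le\lambda_N$.

\subsection{Problem statement}
The reference vehicle moves at constant speed. Let $p_i$ be the deviation of vehicle $i$ from its desired position, so that $p_0\equiv0$, and let $w_i$ be the disturbance acting on it. The closed loop of~\cite{HB} is
\begin{equation}\label{eq:model}
\ddot p_i=-\sum_{l\in\mathcal N_i}\bigl(f(p_i-p_l)+g(\dot p_i-\dot p_l)\bigr)+w_i,\qquad 1\le i\le N,
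\end{equation}
with state $x=(p,\dot p)$. \emph{Linear control} means $f(z)=k_0z$ and $g(z)=b_0z$ with $k_0,b_0>0$. The state matrix and the transfer matrix from $w$ to $p$ are then
\[
A=\begin{bmatrix}0&I\\-k_0L&-b_0L\end{bmatrix},\qquad G(s)=\bigl(s^2I+(b_0s+k_0)L\bigr)^{-1},
\]
and
\begin{equation}\label{eq:char}
\det(sI-A)=\det\bigl(s^2I+(b_0s+k_0)L\bigr)=\prod_{\ell=1}^Nq_\ell(s),\qquad q_\ell(s):=s^2+\lambda_\ell(b_0s+k_0).
\end{equation}
The predecessor-following and symmetric bidirectional platoons are the directed and undirected paths $0,1,\dots,N$.

\section{Stability analysis}\label{sec:stab}
In this section $w=0$.

\subsection{Stability analysis with linear control}
The \emph{stability margin} $\mu$ is the largest real $\sigma$ such that every eigenvalue of $A$ has real part at most $-\sigma$.

\begin{theorem}\label{thm:margin}
With linear control on a directed tree or a connected undirected graph, the formation is globally exponentially stable, and
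\begin{equation}\label{eq:margin}
\mu=\begin{cases}
b_0\lambda_1/2,&\text{if }\lambda_N\le4k_0/b_0^2,\\
r,&\text{if }\lambda_1\ge4k_0/b_0^2,\\
\min\{b_0\lambda_1/2,\ r\},&\text{otherwise,}
\end{cases}
\qquad\text{where } r=\frac{2k_0}{b_0+\sqrt{b_0^2-4k_0/\lambda_N}} .
\end{equation}
Moreover:
\begin{enumerate}
\item On a directed tree, $\mu$ does not depend on $N$. The least stable eigenvalue $(-b_0+\sqrt{b_0^2-4k_0})/2$ has algebraic multiplicity $N$, or $2N$ if $b_0^2=4k_0$.
\item On an undirected graph, $\mu\le b_0d_0/(2N)$ for every $N$. In particular, $\mu=O(1/N)$ if the degrees are bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
A real monic quadratic has both roots in the closed left half-plane if and only if its coefficients are nonnegative. Apply this to
\[
q_\ell(z-\sigma)=z^2+(b_0\lambda_\ell-2\sigma)z+\lambda_\ell\bigl(\sigma^2/\lambda_\ell-b_0\sigma+k_0\bigr).
\]
The condition on the coefficient of $z$ is strongest for $\ell=1$, and the condition on the constant term is strongest for $\ell=N$. So $\mu$ is the largest $\sigma$ with
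\[
\sigma\le b_0\lambda_1/2\qquad\text{and}\qquad \sigma^2/\lambda_N-b_0\sigma+k_0\ge0 .
\]
If $\lambda_N\le4k_0/b_0^2$, the second inequality always holds. If $\lambda_N\ge 4k_0/b_0^2$, its left side has smaller root $r$ and decreases up to $b_0\lambda_N/2\ge b_0\lambda_1/2$, so $\mu=\min\{b_0\lambda_1/2,r\}$. When $\lambda_1\ge4k_0/b_0^2$ this minimum is $r$, because $r\le2k_0/b_0\le b_0\lambda_1/2$.

This proves~\eqref{eq:margin}, and $\mu>0$ gives exponential stability. Item 1) holds because~\eqref{eq:char} equals $(s^2+b_0s+k_0)^N$ on a tree. Item 2) follows from $\mu\le b_0\lambda_1/2$ and~\eqref{eq:lam}.
\end{proof}

\begin{remark}
In the third case, \cite{HB} prints $k_0$ for the numerator of $r$. This is a misprint, since the argument given there also leads to $2k_0$.
\end{remark}

\subsection{Stability analysis with nonlinear control}
\begin{theorem}\label{thm:nl}
Let the graph be a directed tree. Let $f,g$ be continuous, with $zf(z)$ and $zg(z)$ in $[\varepsilon z^2,Kz^2]$ for all $z$, where $0<\varepsilon\le K<\infty$. Then the origin of~\eqref{eq:model} is globally exponentially stable, and hence globally asymptotically stable.
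\end{theorem}

The proof uses an energy with a small cross term, as in~\cite[Proposition 1]{HB}, and a weighted sum over the vehicles, as in~\cite{SH}. In terms of spacing errors the coupling is additive, so no Lipschitz bound is needed.

\begin{proof}
Put $e_i=p_i-p_{\pi(i)}$, $e_0=0$ and $a_i=f(e_i)+g(\dot e_i)$. Then $\ddot e_i=-a_i+a_{\pi(i)}$. For
\[
V_i=\tfrac12\dot e_i^2+\int_0^{e_i}f(z)\,dz+\delta e_i\dot e_i,\qquad \delta>0,
\]
the sector bounds give
\[
\dot V_i\le-\bigl[(\varepsilon-\delta)\dot e_i^2-\delta K|e_i\dot e_i|+\delta\varepsilon e_i^2\bigr]+(\dot e_i+\delta e_i)\,a_{\pi(i)} .
\]
Fix $\delta$ so small that $\delta^2<\varepsilon$ and $\delta K^2<4\varepsilon(\varepsilon-\delta)$. Then both $V_i$ and the bracket lie between positive multiples of $e_i^2+\dot e_i^2$. Since $|a_i|\le K(|e_i|+|\dot e_i|)$, Young's inequality yields $\dot V_i\le-2cV_i+CV_{\pi(i)}$ with constants $c,C>0$.

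Let $U=\sum_{i=1}^N\eta^iV_i$ with $\eta=\min\{1,c/(CN)\}$. As $\pi(i)<i$ and $V_0=0$, we have $\eta^iV_{\pi(i)}\le\eta U$. Therefore $\dot U\le-2cU+CN\eta U\le-cU$. Finally, $U$ lies between positive multiples of $\|x\|^2$, because $e=Lp$ and $L$ is invertible.
\end{proof}

\begin{remark}
We do not reprove the companion theorem for undirected graphs~\cite[Theorem 3]{HB}, whose energy argument is already short. That argument needs a radially unbounded energy, which $\int_0^\infty f=\infty$ ensures. The stated hypotheses, $zf(z)>0$ and $zg(z)>0$ for $z\neq0$, do not suffice. Take $N=1$, $g(z)=z^3$, and a smooth odd $f$ that is positive on $(0,\infty)$ and equals $\exp(-2z)-\exp(-3z)$ for $z\ge1$. Then $p_1(t)=\log t$, $t\ge3$, is an unbounded solution.
\end{remark}

\section{Sensitivity to external disturbances}\label{sec:sens}
From now on the control is linear. The \emph{amplification factor} is the $\mathcal L_2$ gain from $w$ to $p$,
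\[
\AF=\max_{\omega\ge0}\|G(\jj\omega)\| ,
\]
where $\|\cdot\|$ is the spectral norm. A maximizer $\omega_p$ is a \emph{peak frequency}.

\subsection{Sensitivity with directed tree graphs}
Let
\[
S(s)=\frac1{s^2+b_0s+k_0},\qquad T(s)=(b_0s+k_0)S(s).
\]
With $\tau=\omega^2$ we have $|T(\jj\omega)|^{-2}=1+\tau(\tau-2k_0)/(k_0^2+b_0^2\tau)$. This is less than $1$ for $0<\tau<2k_0$, and its derivative has the sign of $b_0^2\tau^2+2k_0^2\tau-2k_0^3$. So $|T(\jj\omega)|$ has a maximum $\alpha>1$, attained on $[0,\infty)$ only at
\[
\omega_T=\frac1{b_0}\sqrt{\sqrt{k_0^4+2k_0^3b_0^2}-k_0^2}\,.
\]
Put $\beta_1=|S(\jj\omega_T)|$ and $\beta_2=\max_\omega|S(\jj\omega)|$.

\begin{theorem}\label{thm:tree}
Consider linear control on a directed tree with $k$ generations, in which each branch has at most $n$ vehicles in each generation. Define
\[
W^2=\max_{\text{branches }B}\ \sum_{i\in B}\alpha^{2m_i},\qquad
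\gamma^2=\sum_{m=0}^{k-1}\alpha^{-2m}<\frac{\alpha^2}{\alpha^2-1}.
\]
Then
\begin{equation}\label{eq:tree}
\beta_1\alpha^{k-1}\ \le\ \beta_1W\ \le\ \AF\ \le\ \beta_2\gamma W\ \le\ \sqrt n\,\beta_2\,\frac{\alpha^k-1}{\alpha-1}.
\end{equation}
\end{theorem}

The inner bounds differ by a factor that is bounded in terms of $k_0$ and $b_0$ alone. When every branch is a path, $n=1$ and the outer bounds are those of~\cite{HB}.

\begin{proof}
The Laplace transforms satisfy $\hat p_i=S\hat w_i+T\hat p_{\pi(i)}$. Hence $G_{il}=ST^{m_i-m_l}$ if $l$ is $i$ or an ancestor of $i$, and $G_{il}=0$ otherwise. So $G$ has one diagonal block for each branch, and $\|G\|$ is the largest norm of a block.

The norm of a block is at least the norm of any of its columns and at most its Frobenius norm. At $\omega_T$, the column of the head of $B$ has squared norm $\beta_1^2\sum_{i\in B}\alpha^{2m_i}$. At any $\omega$, row $i$ has squared norm at most
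\[
|S(\jj\omega)|^2\sum_{m=0}^{m_i}\alpha^{2(m_i-m)}\le|S(\jj\omega)|^2\gamma^2\alpha^{2m_i}.
\]
Summing over $i\in B$ and maximizing over $B$, we obtain
\begin{equation}\label{eq:point}
\|G(\jj\omega_T)\|\ge\beta_1W,\qquad \|G(\jj\omega)\|\le|S(\jj\omega)|\,\gamma W ,
\end{equation}
which give the inner bounds. For the outer bounds, note that $\alpha^{k-1}\le W\le\sqrt n\,\alpha^{k-1}\gamma$ and $\alpha^{k-1}\gamma^2\le\sum_{m=0}^{k-1}\alpha^{k-1-m}=(\alpha^k-1)/(\alpha-1)$.
\end{proof}

\begin{remark}\label{rem:false}
In~\cite[Section IV-A]{HB} the bound $\AF\le\beta_2R$, with $R=(\alpha^k-1)/(\alpha-1)$, is asserted for every tree. It is false. If vehicle $1$ is the parent of vehicles $2,\dots,N$, then $k=2$, while $\AF\ge\beta_1\sqrt{1+(N-1)\alpha^2}$ is unbounded in $N$. Bounded degree does not help: a branch that is a complete binary tree gives $\AF\ge\beta_1(\sqrt2\,\alpha)^{k-1}$.

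The proof in~\cite{HB} bounds column sums as if they were row sums. In effect it takes $Q:=\max_B\sum_{i\in B}\alpha^{m_i}$ to be at most $R$. Since $\gamma^2\le\alpha^{1-k}R$ and $W^2\le\alpha^{k-1}Q$, we have $\gamma W\le\sqrt{RQ}$. So Theorem~\ref{thm:tree} gives $\AF\le\beta_2R$ on every tree for which $Q\le R$ does hold.
\end{remark}

\begin{corollary}\label{cor:pf}
For the predecessor-following platoon with linear control,
\[
\beta_1\alpha^{N-1}\le\AF\le\beta_2\frac{\alpha^N-1}{\alpha-1}.
\]
As $N\to\infty$ with fixed gains, $\omega_p\to\omega_T$ and $\AF\sim\beta_1\alpha^{N+1}/(\alpha^2-1)$.
\end{corollary}

\begin{proof}
The bounds are~\eqref{eq:tree} with $k=N$ and $n=1$. The norm of an $N\times N$ matrix is at most $N$ times the largest modulus of an entry, so
\[
\beta_1\alpha^{N-1}\le\AF\le N\beta_2\max\{1,|T(\jj\omega_p)|\}^{N-1}.
\]
Taking $(N-1)$th roots shows that $|T(\jj\omega_p)|\to\alpha$. As $T$ has a unique peak and vanishes at infinity, $\omega_p\to\omega_T$.

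At $\omega_T$, the rank-one matrix $[ST^{i-l}]_{i,l=1}^N$ has norm $\beta_1\gamma W$. It differs from $G$ only above the diagonal, where its entries have modulus at most $\beta_1$. Together with~\eqref{eq:point}, this gives
\[
\beta_1(\gamma W-N)\le\AF\le|S(\jj\omega_p)|\,\gamma W .
\]
Here $|S(\jj\omega_p)|\to\beta_1$ and $\gamma W=\alpha^{N-1}\gamma^2\sim\alpha^{N+1}/(\alpha^2-1)$.
\end{proof}

\begin{remark}
The approximation in~\cite[Corollary 1]{HB} is $\beta_1W=\beta_1\sqrt{(\alpha^{2N}-1)/(\alpha^2-1)}$, the gain for a disturbance of frequency $\omega_T$ acting on the first vehicle alone. It has the right exponential rate, but it is asymptotically too small by the factor $\alpha/\sqrt{\alpha^2-1}$. For large $N$ that disturbance is therefore not the worst one.
\end{remark}

\subsection{Sensitivity with undirected graphs}
\begin{theorem}\label{thm:undir}
With linear control on a connected undirected graph,
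\[
\AF=\begin{cases}\dfrac{2}{\lambda_1^{3/2}b_0\sqrt{4k_0-\lambda_1b_0^2}},&\text{if }\lambda_1\le2k_0/b_0^2,\\[3mm]
\dfrac1{\lambda_1k_0},&\text{otherwise,}\end{cases}
\qquad
\omega_p=\begin{cases}\sqrt{\lambda_1k_0-\lambda_1^2b_0^2/2},&\text{if }\lambda_1\le2k_0/b_0^2,\\ 0,&\text{otherwise.}\end{cases}
\]
Let $v$ be a real eigenvector of $L$ for $\lambda_1$. This gain is attained in steady state by $w=v\cos(\omega_pt)$, and by any phase shift of it if $\omega_p>0$. For fixed gains, $\AF=O(N^3)$ uniformly over all such graphs.
\end{theorem}

\begin{proof}
Since $L$ is symmetric, the singular values of $G(\jj\omega)$ are the numbers $1/|q_\ell(\jj\omega)|$. In mode $\ell$ substitute $\omega^2=\lambda_\ell\tau$, so that $\tau$ ranges over $[0,\infty)$ for every $\ell$:
\[
|q_\ell(\jj\omega)|^2=\lambda_\ell^2\bigl[(k_0-\tau)^2+b_0^2\lambda_\ell\tau\bigr].
\]
For each $\tau$, the right side increases with $\lambda_\ell$. Hence
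\begin{equation}\label{eq:parab}
\AF^{-2}=\lambda_1^2\min_{\tau\ge0}\bigl[(k_0-\tau)^2+b_0^2\lambda_1\tau\bigr].
\end{equation}
The vertex of this parabola is at $\tau=k_0-b_0^2\lambda_1/2$. If it is nonnegative, the minimum is $b_0^2\lambda_1(k_0-b_0^2\lambda_1/4)$. Otherwise the minimum is $k_0^2$, at $\tau=0$. With $\omega_p^2=\lambda_1\tau$, these are the stated formulas.

The claim about $w$ follows from $G(\jj\omega_p)v=v/q_1(\jj\omega_p)$. The last claim follows from~\eqref{eq:lam}, since $4k_0-\lambda_1b_0^2\ge2k_0$ in the first case.
\end{proof}

\begin{corollary}\label{cor:sb}
For the symmetric bidirectional platoon with linear control,
\[
\frac{(2N+1)^3}{\pi^3b_0\sqrt{k_0}}\le\AF\le\frac{(2N+1)^3}{4b_0\sqrt{2k_0}} .
\]
The lower bound holds for all $N$. The upper bound holds when $\lambda_1\le2k_0/b_0^2$, and in particular when $2N+1\ge\pi b_0/\sqrt{2k_0}$. As $N\to\infty$ with fixed gains,
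\[
\AF\sim\frac{8N^3}{\pi^3b_0\sqrt{k_0}},\qquad\omega_p\sim\frac{\pi\sqrt{k_0}}{2N},\qquad\mu\sim\frac{\pi^2b_0}{8N^2}.
\]
\end{corollary}

\begin{proof}
For $\theta=(2\ell-1)\pi/(2N+1)$ with $1\le\ell\le N$, the sequence $v_i=\sin i\theta$ satisfies $v_0=0$ and $v_{N+1}=v_N$. It is thus an eigenvector of $L$ with eigenvalue $4\sin^2(\theta/2)$. These $N$ eigenvalues are distinct, so $\lambda_1=4\sin^2\frac{\pi}{4N+2}$. Consequently
\[
\frac4{(2N+1)^2}\le\lambda_1\le\frac{\pi^2}{(2N+1)^2},\qquad\lambda_1\sim\frac{\pi^2}{4N^2}.
\]
For the lower bound, take $\tau=k_0$ in~\eqref{eq:parab}. For the upper bound, use $4k_0-\lambda_1b_0^2\ge2k_0$ in Theorem~\ref{thm:undir}. The asymptotic formulas follow by substitution in Theorems~\ref{thm:undir} and~\ref{thm:margin}, noting that $r\ge k_0/b_0$ whenever $r$ is real.
\end{proof}

\begin{remark}
The restriction on the upper bound is used in the proof of~\cite[Corollary 2]{HB} but is missing from its statement. Some restriction is necessary: for fixed $N$ and $k_0$ the bound tends to $0$ as $b_0\to\infty$, whereas $\AF\ge1/(\lambda_1k_0)$.
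\end{remark}

\section{Conclusion}\label{sec:conc}
For identical double integrators under linear control, the margin formula and the undirected $H_\infty$ formula of Hao and Barooah each follow from a change of variable that makes the dependence on the Laplacian eigenvalue monotone. On directed trees, comparing one column with the Frobenius norm gives the amplification factor up to a constant depending only on the gains. The governing quantity is the weighted branch size $W$, which reflects the width of the tree as well as its depth. The comparison of the two platoon architectures stands: amplification is exponential in $N$ for predecessor following and cubic in $N$ for symmetric bidirectional control.

\begin{thebibliography}{10}
\bibitem{HB} H.~Hao and P.~Barooah, ``Decentralized control of large vehicular formations: stability margin and sensitivity to external disturbances,'' arXiv:1108.1409, 2011.

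\bibitem{SH} D.~Swaroop and J.~K. Hedrick, ``String stability of interconnected systems,'' \emph{IEEE Trans. Automat. Control}, vol.~41, no.~3, pp.~349--357, 1996.

\bibitem{SPH} P.~Seiler, A.~Pant, and J.~K. Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Trans. Automat. Control}, vol.~49, no.~10, pp.~1835--1842, 2004.

\bibitem{YDR} S.~K. Yadlapalli, S.~Darbha, and K.~R. Rajagopal, ``Information flow and its relation to stability of the motion of vehicles in a rigid formation,'' \emph{IEEE Trans. Automat. Control}, vol.~51, no.~8, 2006.

\bibitem{HB2} H.~Hao and P.~Barooah, ``Stability and robustness of large platoons of vehicles with double-integrator models and nearest neighbor interaction,'' \emph{Int. J. Robust Nonlinear Control}, vol.~23, no.~18, pp.~2097--2122, 2013.

\bibitem{PHS} M.~Pirani, E.~Hashemi, J.~W. Simpson-Porco, B.~Fidan, and A.~Khajepour, ``A graph theoretic approach to the robustness of $k$-nearest neighbor vehicle platoons,'' arXiv:1607.01821, 2016.

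\bibitem{ZLLR} Y.~Zheng, S.~E. Li, K.~Li, and W.~Ren, ``Platooning of connected vehicles with undirected topologies: robustness analysis and distributed H-infinity controller synthesis,'' arXiv:1611.01412, 2016.

\bibitem{PSJ} M.~Pirani, H.~Sandberg, and K.~H. Johansson, ``A graph-theoretic approach to the $\mathcal H_\infty$ performance of dynamical systems on directed and undirected networks,'' arXiv:1804.10483, 2018.

\bibitem{FM} J.~A. Fax and R.~M. Murray, ``Information flow and cooperative control of vehicle formations,'' \emph{IEEE Trans. Automat. Control}, vol.~49, no.~9, pp.~1465--1476, 2004.

\bibitem{ZTK} J.~Zhu, Y.-P. Tian, and J.~Kuang, ``On the general consensus protocol of multi-agent systems with double-integrator dynamics,'' \emph{Linear Algebra Appl.}, vol.~431, pp.~701--715, 2009.
\end{thebibliography}

\end{document}
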